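\documentclass[letterpaper,10pt,twocolumn,journal]{IEEEtran}
\usepackage{cite,amssymb,mathtools,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rloc}{\rho_{\rm loc}}
\newcommand{\gloc}{\gamma_{\rm loc}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\title{\LARGE\bf Completeness of Dissipativity for Local Data-Based
Certification of Linear Network Systems}
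\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stability guarantees the agents of a linear network can verify from informative, noise-free local state data. In a \emph{local test}, each agent compares its own dynamics with arbitrary labels on its links, by any deterministic rule that uses neither unique identifiers nor the network size. We prove that one family of semidefinite programs, finite-horizon dissipation inequalities with a quadratic supply on each edge, is as strong as all local tests together. On every graph it certifies, up to an arbitrarily small loss, every decay rate and every $\ell_2$ gain that any of them certifies. For bounded degrees, local dimensions and weights, the label size needed for a certifiable gain $\gamma$ is $\gamma$ bits up to logarithmic factors, whatever the network size. A data-based receding horizon controller can be certified whenever any distributed linear controller can. Finally, certifiability becomes undecidable if agents also see the links among their neighbors.
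\end{abstract}

\section{Introduction}

A distributed controller loses much of its appeal if its guarantee has to be checked by someone who knows the whole network. Consider the scheme of Allibhoy and Cort\'es~\cite{AC}. Each agent predicts and optimizes with Hankel matrices of its own signals and its neighbors' states. Stability, however, rests on two global numbers. One is a closed-loop gain, which sets the admissible solver tolerance, and whose evaluation from data is left open. The other is a norm $\norm{\mathsf M^\dagger}$ in the stopping rule. The proposed local bound $\norm{\mathsf M^\dagger}\le\norm{\mathsf M_i^\dagger}$, with $\mathsf M_i$ a block row, does not hold in general: take the first row of $\operatorname{diag}(1,1/2)$. This leads us to ask what agents with this information can verify \emph{by any method}.

\paragraph*{Literature Review}
Dissipativity~\cite{W72,MH} and integral quadratic constraints~\cite{MR} give the classical compositional stability tests. Finite-horizon dissipativity can be checked from one trajectory~\cite{RBKA}. Recent work builds small-gain certificates for infinite networks from data~\cite{ZMNL}, or computes global certificates from data spread over agents~\cite{MM}. Compositional tests are conservative, and the converse results we know are of two kinds. On acyclic graphs, an additive quadratic Lyapunov function yields neutral supply rates~\cite{JN}. On general graphs, multiplier conditions become necessary once robustness to operator-valued uncertainty is required~\cite{PT,LCD}. Neither kind excludes a better local test for the nominal network.

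Our notion of test comes from distributed computing~\cite{KKP}, where it is well known that anonymous agents cannot tell a graph from its covers~\cite{An,BDFO}. Ruozzi and Tatikonda~\cite{RT} showed that a symmetric matrix with scalar nodes is positive definite on all covers exactly when it has a positive diagonal and is scaled diagonally dominant. This static result is the closest precedent of ours. Realizing consistent local distributions on covers is a standard idea for graphical models~\cite{Vo}. Lubotzky and Shalom~\cite{LS} proved that representations with finite image determine operator \emph{norms} over free groups. Stability concerns the \emph{spectral radius} of a nonnormal matrix, which norm approximation does not control. To close this gap we adapt the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTH}.

\paragraph*{Statement of Contributions}
Our main result, Theorem~\ref{thm:main}, shows that the conservatism of dissipativity is shared by every local test\footnote{We write $[a,b]$ also for integer intervals, $\col$ for stacking, $\rho(\cdot)$ for the spectral radius, and $(K)_v=K(K-1)\cdots(K-v+1)$. Norms are Euclidean or induced Euclidean unless marked. Real quadratic forms act on complex vectors by Hermitian extension. Graphs are finite, simple and undirected, and $\Nc_i$ is the neighbor set of node $i$.}, however large its labels and however nonlinear its rule. Its key step, Theorem~\ref{thm:twist}, is to our knowledge new: finite covers approach the spectral radius of every orthogonal twist of a network. Theorem~\ref{thm:size} determines the worst-case label size up to logarithmic factors. Theorem~\ref{thm:control} characterizes the plants that admit a certifiable distributed linear controller, and shows that receding horizon control works for all of them. Section~\ref{sec:more} studies agents with more information than in~\cite{AC}.

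\section{Preliminaries}

Let $\Gc=(\Vc,\Ec)$ be a connected graph with $N\ge2$ nodes. A \emph{$K$-cover} has nodes $\Vc\times[1,K]$ and, for each edge $\{i,j\}$, a perfect matching between the fibers $\{i\}\times[1,K]$ and $\{j\}\times[1,K]$. Equivalently, a cover is a graph with a map onto $\Gc$ that sends each neighbor set bijectively to the corresponding neighbor set.

Let $A=(A_{ij})\in\real^{n\times n}$ be a block matrix with $A_{ij}=0$ unless $j=i$ or $j\in\Nc_i$. Given $d\times d$ unitary matrices with $U_{ji}=U_{ij}^{-1}$ and $U_{ii}=I$, the \emph{twist} $A_U$ has blocks $A_{ij}\otimes U_{ij}$. Permutation matrices give the \emph{lift} $\tilde A$ of $A$ to a cover.

\begin{lemma}\longthmtitle{Markov and Chebyshev Inequalities~\cite{BE,Wi}}\label{lem:poly}
Let $p$ be a real polynomial of degree at most $b$.
\begin{enumerate}
\item On $[0,a]$, $\max|p'|\le(2b^2/a)\max|p|$.
\item On a convex polytope, a multivariate $p$ has Lipschitz constant at most $Cb^2\max|p|$, where $C$ depends only on the polytope.
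\item If $0<a<1$ and $y=2/a-1$, then $|p(1)|\le(y+\sqrt{y^2-1})^b\max_{[0,a]}|p|$.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}

A \emph{network} $\Sigma$ consists of a graph and the dynamics
\begin{equation}\label{eq:dyn}
x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\Nc_i}A_{ij}x_j(t)+B_iu_i(t),
\end{equation}
where $x_i\in\real^{n_i}$ and unactuated nodes have no $u_i$. As in~\cite{AC}, agent $i$ holds noise-free samples of $\col(u_i,x_{\Nc_i},x_i)$ along one trajectory. We assume that the matrix of all but the last of these samples has full row rank. The agent can check this alone, and it holds if $(A,B)$ is controllable and the corresponding input is persistently exciting of order $n+1$~\cite{WRMM}. The data then determine the \emph{local model} $(A_{ii},(A_{ij})_{j\in\Nc_i},B_i)$, with neighbors listed in a private order.

\begin{definition}\longthmtitle{Local Test}
A \emph{labeling} assigns an element $\ell_{ij}$ of an arbitrary set to each ordered pair of neighbors. A \emph{local test} is a rule by which an agent accepts or rejects, given only its local model and $(\ell_{ij},\ell_{ji})_{j\in\Nc_i}$. A network \emph{passes} if some labeling makes all agents accept. The test is \emph{sound} for a property if every network that passes, on any graph, has the property. A property is \emph{locally certifiable} for $\Sigma$ if $\Sigma$ passes a test that is sound for it.
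\end{definition}

No continuity or computability is assumed, and the labels may be designed centrally. They can hold weights, gain functions, storage functions or multipliers. They can also hold message transcripts. Hence every terminating deterministic algorithm that agents run without identifiers or global information is a local test, whatever its number of rounds.

Until Section~\ref{sec:control} we take $u=0$ and think of $A$ as a closed loop. We call $\Sigma$ \emph{stable} if $\rho(A)<1$. Its $\ell_2$ gain from additive disturbances to the state is
\[
\gamma(A)=\max_{|\lambda|\le1}\norm{(I-\lambda A)^{-1}},
\]
with $\gamma(A)=\infty$ if it is not stable. Let $\rloc$ be the infimum of the $r$ for which $\rho(A)\le r$ is locally certifiable, and define $\gloc$ likewise. We seek to compute both numbers.

\section{Completeness of Dissipativity}

Fix a depth $\tau$. For signals $x_i:[1,\tau]\to\real^{n_i}$, set $x(0)=0$ and $w(t)=x(t)-Ax(t-1)$. Agent $i$ can evaluate $w_i$ from $(x_i,x_{\Nc_i})$ and its data. Quadratic forms $s_{ij}(x_i,x_j)$ are \emph{neutral supplies} if $s_{ij}(x_i,x_j)+s_{ji}(x_j,x_i)=0$. Consider the dissipation inequalities
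\begin{equation}\label{eq:diss}
\gamma^2\norm{w_i}^2-\norm{x_i}^2+\sum_{j\in\Nc_i}s_{ij}(x_i,x_j)\ge0,
\end{equation}
required for all $i$ and all signals. Each is a linear matrix inequality in $\gamma^2$ and the supplies of one agent. Let $\gamma_\tau$ be the least feasible $\gamma\ge0$. Summing~\eqref{eq:diss} for a signal supported at time $\tau$ shows $\gamma_\tau\ge1$. A \emph{dissipativity certificate} is a solution with $\tau>4\gamma$.

\subsection{Tests, Covers and Supplies}

The first step is the lifting argument of~\cite{An,BDFO}.

\begin{lemma}\longthmtitle{Certifiable Properties}\label{lem:lift}
A property is locally certifiable for $\Sigma$ if and only if every lift of $\Sigma$ has it. Hence $\rloc=\sup\rho(\tilde A)$ and $\gloc=\sup\gamma(\tilde A)$, with suprema over all covers.
\end{lemma}
\begin{proof}
Copy an accepted labeling to a cover. Node $(i,k)$ sees what node $i$ sees, so the lift passes. Conversely, label $\Sigma$ by $\ell_{ij}=(i,j)$. Let an agent accept exactly when its model and labels are those of some node of $\Sigma$. In any network that passes, sending each agent to that node is a covering map that preserves the local models.
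\end{proof}

Trajectories lift as well, so access to the raw samples would not strengthen the tests. As an example, take a $4$-cycle with zero diagonal and symmetric weights $0.6,0.6,0.6,-0.6$. It has $\rho(A)=0.6\sqrt2<1$, but its lift to the $8$-cycle has spectral radius $1.2$. No local test proves it stable.

\begin{proposition}\longthmtitle{Existence of Neutral Supplies}\label{prop:dual}
Let $q_i(x_i,x_{\Nc_i})$ be quadratic forms in finite-dimensional variables. There are neutral supplies with $q_i+\sum_js_{ij}\ge0$ for all $i$ if and only if, on every cover, the form $\sum_{i,k}q_i(x_{(i,k)},x_{\Nc_{(i,k)}})$ is nonnegative.
\end{proposition}
\begin{proof}
Supplies cancel along each edge of a cover, which gives one direction. For the other, let $\mathcal K$ be the cone of tuples of nonnegative local forms, and $\mathcal S$ the subspace of tuples $(\sum_js_{ij})_i$. Nonnegative forms that sum to zero vanish, so $\mathcal K\cap\mathcal S=\{0\}$ and $\mathcal K+\mathcal S$ is closed. If $(q_i)_i\notin\mathcal K+\mathcal S$, separation gives $\Gamma_i\succeq0$ with
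\[
(\Gamma_i)_i\perp\mathcal S,\qquad\sum_i\tr(\Gamma_iq_i)<0.
\]
Orthogonality says that $\Gamma_i$ and $\Gamma_j$ have the same principal block on $(x_i,x_j)$ for each edge.

For each $i$, draw independent Gaussian vectors $\xi_i^k=(\xi_{ii}^k,(\xi_{ij}^k)_{j\in\Nc_i})$, $k\in[1,K]$, with mean zero and covariance $\Gamma_i$. On an edge, the empirical laws of $(\xi_{ii}^k,\xi_{ij}^k)$ and $(\xi_{ji}^k,\xi_{jj}^k)$ converge almost surely, in quadratic Wasserstein distance, to the same law. An optimal coupling of two such empirical laws can be taken to be a matching. We thus obtain matchings whose mean squared mismatch tends to zero.

Use them to define a $K$-cover, and put $x_{(i,k)}=\xi_{ii}^k$. The vector seen by $(i,k)$ differs from $\xi_i^k$ by an error whose mean square over $k$ tends to zero. By Cauchy--Schwarz and the law of large numbers, the form on the cover, divided by $K$, tends to $\sum_i\tr(\Gamma_iq_i)<0$.
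\end{proof}

Thus $\gamma_\tau$ is the supremum of the $\tau$-step gains of the lifts, and $\gamma_\tau\le\gloc$. A finite depth also controls the infinite horizon.

\begin{proposition}\longthmtitle{Soundness of the Certificate}\label{prop:sound}
Suppose~\eqref{eq:diss} holds and $\epsilon=16\gamma^2/\tau^2<1$. There are neutral Hermitian forms $\Pi_{ij}^\lambda$, polynomial of degree at most $\tau$ in each of $\lambda,\bar\lambda$, such that for $|\lambda|\le1$, $\xi\in\mathbb C^n$ and $r=(I-\lambda A)\xi$,
\begin{equation}\label{eq:iqc}
(1+\epsilon)\gamma^2\norm{r_i}^2+\sum_{j\in\Nc_i}\Pi_{ij}^\lambda(\xi_i,\xi_j)\ge(1-\epsilon)\norm{\xi_i}^2.
\end{equation}
Consequently $\gloc\le\gamma\sqrt{(1+\epsilon)/(1-\epsilon)}$.
\end{proposition}
\begin{proof}
Let $\phi(s)=\sqrt{2/(\tau+1)}\sin(\pi s/(\tau+1))$ on $[1,\tau]$, and zero elsewhere. Then $\sum\phi(s)^2=1$ and $\sum\phi(s)\phi(s-1)=\cos(\pi/(\tau+1))=:1-\alpha/2$, with $\alpha\le\pi^2/\tau^2$.

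For $0<|\lambda|<1$ and $t\le0$, put $y^k(t)=\phi(t-k)\lambda^{-t}\xi$. Apply~\eqref{eq:diss} to $y^k$ on the $\tau$ instants ending at $\min\{k+\tau,0\}$. This is allowed because $y^k$ vanishes before them. Enlarge the residual sum to all $t\le0$, sum over $k$, and multiply by $1-|\lambda|^2$. Since
\[
\sum_k\norm{\phi(t-k)a-\phi(t-1-k)b}^2=\norm{a-b}^2+\alpha\operatorname{Re}a^*b,
\]
the result is
\[
\gamma^2\big(\norm{r_i}^2+\alpha\operatorname{Re}\xi_i^*(\xi_i-r_i)\big)+\sum_j\Pi_{ij}^\lambda\ge\norm{\xi_i}^2.
\]
Here the terms with $k\le-\tau$ form a geometric series, so
\begin{equation}\label{eq:Pi}
\Pi_{ij}^\lambda=s_{ij}(y^{-\tau})+(1-|\lambda|^2)\sum_{k=1-\tau}^{-1}s_{ij}(y^k),
\end{equation}
which is a polynomial of the stated degree. The bound $\operatorname{Re}\xi_i^*(\xi_i-r_i)\le\frac32\norm{\xi_i}^2+\frac12\norm{r_i}^2$, with $\gamma\ge1$ and $3\pi^2/2<16$, gives~\eqref{eq:iqc}. Continuity extends it to the closed disc. Summing~\eqref{eq:iqc} over any cover proves the last claim.
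\end{proof}

\subsection{From Stability to Uniform Stability}

A test that certifies only a decay rate gives no evident bound on transients, which might grow with the size of the cover. To rule this out, we compare covers with twists through traces.

Fix $k\ge1$ and expand $\tr A_U^k$ over closed walks. Deleting loops and, cyclically, backtracking steps does not change the trace of the product of the $U_{ij}$. Therefore
\begin{equation}\label{eq:trace}
\tr A_U^k=c_0d+\sum_\omega c_\omega\tr U_\omega .
\end{equation}
The sum is over cyclically nonbacktracking closed walks of length $1\le|\omega|\le k$, and $U_\omega$ is the product along $\omega$. The real numbers $c_0,c_\omega$ depend only on $A$ and $k$. The next proof uses the expansion of~\cite{Ni} and the interpolation of~\cite{CGTH}, applied to covers with planted structure.

\begin{lemma}\longthmtitle{Stochastic Edge Weights}\label{lem:stoch}
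Suppose $\rloc\le1$. Then $|c_0|\le n$. For each $M$ there is $C$, independent of $k$, such that all doubly stochastic $M\times M$ matrices $P_{ij}=P_{ji}^\trans$ satisfy
\[
\Big|\sum_\omega c_\omega\tr P_\omega\Big|\le Ck^7.
\]
\end{lemma}
\begin{proof}
Implied constants may depend on $n$, $\Gc$ and $M$. Suppose first that all entries of $qP_{ij}$ are integers.

\emph{A random cover.} Let $K\ge k$ be a multiple of $q$. Give each fiber $M$ classes of $K$ points. Independently for each edge $\{i,j\}$, choose a uniform matching among those with exactly $KP_{ij}(a,b)$ pairs from class $a$ to class $b$. Fix $m\ge1$. Multiply each matched pair by an independent uniform $m$th root of unity, and by its inverse in the reverse direction. Call the resulting unitary matrices $V_{ij}$. By Fourier decomposition on $\mathbb Z_m$, the twist $A_V$ is a direct summand of a lift to an $mMK$-cover. Hence
\begin{equation}\label{eq:apriori}
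|K^{-1}\mathbb E\tr A_V^k|\le nM.
\end{equation}

\emph{Dependence on $K$.} Expand $\tr V_\omega$ over sequences of points above $\omega$, and group them by their classes and coincidences. Each pattern traces out a connected graph $H$ with $v$ nodes and $e\le k$ edges. It contributes only if the edges above each edge of $\Gc$ form a matching and each edge of $H$ has net traversal count divisible by $m$. Its expected contribution is then
\[
\prod_{i,a}(K)_{v_{ia}}\prod_{\{i,j\}\in\Ec}
\frac{\prod_{a,b}(KP_{ij}(a,b))_{e_{ab}}}{\prod_a(K)_{e_{a\cdot}}\prod_b(K)_{e_{\cdot b}}}.
\]
Here $v_{ia}$ counts nodes of class $a$ above $i$, $e_{ab}$ counts edges of type $(a,b)$ above $\{i,j\}$, and a dot denotes summation. The fraction is the probability of containing the prescribed pairs, because there are $(K!)^{2M}/\prod_{a,b}(KP_{ij}(a,b))!$ admissible matchings.

Put $z=1/K$. By~\eqref{eq:trace}, $K^{-1}\mathbb E\tr A_V^k=f(z)=p(z)/D(z)$, where
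\[
D(z)=\prod_{l<k}(1-lz)^{2M|\Ec|}
\]
and $p$ has degree at most $b=1+2k+2M|\Ec|k$. A pattern contributes $O(z^{1+e-v})$ to $f$. Since $\omega$ does not backtrack, all degrees in $H$ are at least two. So $e\ge v$, with equality only if $H$ is a cycle traversed $h$ times. In that case $\omega$ is an $h$-fold repetition $\upsilon^h$, and the phase condition is $m\mid h$. Summing over classes,
\[
f(0)=c_0M,\qquad f'(0)=F_m:=\sum_\omega c_\omega\!\!\sum_{\omega=\upsilon^h,\ m\mid h}\!\!\tr P_\upsilon .
\]
Letting $K\to\infty$ in~\eqref{eq:apriori} gives $|c_0|\le n$.

\emph{Interpolation.} At the points $1/(ql)$ with $l\ge4b^2$ we have $0<D\le1$, so $|p|\le nM$. Each point of $[0,z_0]$, $z_0=1/(4qb^2)$, is within $z_0/(4b^2)$ of one of them. Lemma~\ref{lem:poly}(i) gives $\max|p|\le nM+\frac12\max|p|$ on this interval, and then $|p'(0)|\le16nMqb^4$. As $D(0)=1$ and $|D'(0)|=O(k^2)$, we get $|F_m|=O(qk^4)$, uniformly in $m$. With $\mu$ the M\"obius function,
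\[
\sum_\omega c_\omega\tr P_\omega=\sum_{m=1}^k\mu(m)F_m=O(qk^5).
\]

\emph{General weights.} The left side is a polynomial of degree at most $k$ on the polytope of doubly stochastic tuples. Write each matrix as a convex combination of permutations and round the weights. This shows that every tuple is within $O(1/q)$ of one with denominator $q$. By Lemma~\ref{lem:poly}(ii), for a suitable $q=O(k^2)$ the maximum modulus over the polytope is at most twice that over these tuples.
\end{proof}

\begin{theorem}\longthmtitle{Covers Approach the Spectral Radius of Twists}\label{thm:twist}
Every twist by real orthogonal matrices satisfies $\rho(A_U)\le\sup\rho(\tilde A)$, with the supremum over all covers.
\end{theorem}
\begin{proof}
By scaling, it suffices to show that $\rloc\le1$ implies $\rho(A_U)\le1$. Replacing $U$ by $U\oplus U$, assume $d\ge2$. Fix $\theta_0\in(0,1)$ and a small $\eta>0$. In the next two paragraphs, implied constants depend only on $d$.

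We first embed $U$ in matrices that are almost stochastic. Partition the unit sphere of $\real^d$ into $M$ cells of equal measure and diameter at most $\eta$. Let $Q_{ij}(a,b)$ be the fraction of cell $a$ that $U_{ij}^\trans$ maps into cell $b$. Then $Q_{ij}=Q_{ji}^\trans$ is doubly stochastic. Let the rows of $F_0$ be the cell means, so that $F_0^\trans F_0/M=I/d+O(\eta)$, and set $F=F_0(F_0^\trans F_0/M)^{-1/2}$. Then $\mathbf1^\trans F=0$ and $F^\trans F=MI$. The rows of $F$ are $O(1)$, and those of $\Delta_{ij}=Q_{ij}F-FU_{ij}$ are $O(\eta)$. Put $E=FF^\trans/M$ and
\[
R_{ij}=(I-E)Q_{ij}(I-E)+FU_{ij}F^\trans/M.
\]
Expanding,
\[
M(R_{ij}-Q_{ij})=F\tfrac{F^\trans\Delta_{ij}}{M}F^\trans-\Delta_{ij}F^\trans-F\Delta_{ji}^\trans,
\]
so the entries of $R_{ij}$ are at least $-O(\eta)/M$. With respect to the span of $\mathbf1$, the range of $F$ and their orthogonal complement, $R_{ij}=1\oplus U_{ij}\oplus R'_{ij}$. Also $R_{ji}=R_{ij}^\trans$.

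For $\theta,\theta'\in[0,\theta_0]$ with $|\theta-\theta'|\le\eta$, define
\begin{align*}
P_{ij}^{\theta,\theta'}&=\tfrac{1-\theta}{M}\mathbf1\mathbf1^\trans+\theta R_{ij}+\tfrac{\theta'-\theta}{M}FU_{ij}F^\trans\\
&=1\oplus\theta'U_{ij}\oplus\theta R'_{ij}.
\end{align*}
The entries are at least $(1-\theta_0-O(\eta))/M$. Fix $\eta$ so that this is nonnegative. These matrices are then doubly stochastic.

The unwanted blocks cancel in a difference:
\[
\tr P_\omega^{\theta,\theta}-\tr P_\omega^{\theta,\theta'}=(\theta^{|\omega|}-\theta'^{|\omega|})\tr U_\omega.
\]
Let $g_k(\theta)=\sum_\omega c_\omega\theta^{|\omega|}\tr U_\omega$. Lemma~\ref{lem:stoch} gives $|g_k(\theta)-g_k(\theta')|\le2Ck^7$. Since $g_k(0)=0$, at most $\lceil1/\eta\rceil$ such steps show $|g_k|\le C'k^7$ on $[0,\theta_0]$, with $C'$ independent of $k$. By~\eqref{eq:trace} and Lemma~\ref{lem:poly}(iii), with $y=2/\theta_0-1$,
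\[
|\tr A_U^k|\le nd+C'k^7\big(y+\sqrt{y^2-1}\big)^k.
\]
Every matrix $X$ satisfies $\rho(X)=\limsup_k|\tr X^k|^{1/k}$, because $\sum_k\lambda^k\tr X^k$ has a pole at the reciprocal of each nonzero eigenvalue. Hence $\rho(A_U)\le y+\sqrt{y^2-1}$. Let $\theta_0\to1$.
\end{proof}

\subsection{The Completeness Theorem}

\begin{theorem}\longthmtitle{Dissipativity Matches Every Local Test}\label{thm:main}
For every network, the following are equivalent:
\begin{enumerate}
\item some decay rate below one is locally certifiable, that is, $\rloc<1$;
\item some finite gain is locally certifiable, that is, $\gloc<\infty$;
\item there is a dissipativity certificate.
\end{enumerate}
Thus $\rloc$ is the infimum of the $r>0$ for which $A/r$ has a dissipativity certificate. Moreover, whenever $\tau>4\gamma_\tau$,
\begin{equation}\label{eq:gain}
\gamma_\tau\le\gloc\le\gamma_\tau\sqrt{\frac{\tau^2+16\gamma_\tau^2}{\tau^2-16\gamma_\tau^2}}.
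\end{equation}
\end{theorem}
\begin{proof}
Propositions~\ref{prop:dual} and~\ref{prop:sound} give~\eqref{eq:gain} and the equivalence of (ii) and (iii). A stable lift has $\gamma(\tilde A)\ge1/(1-\rho(\tilde A))$, so (ii) implies (i).

Suppose (ii) fails. Then there is a sequence of covers, unit vectors $x$ and numbers $|\lambda|\le1$ along which $\norm{(I-\lambda\tilde A)x}\to0$. Let $\Gamma_i$ be the sum of $z_vz_v^*$ over the fiber of $i$, where $z_v=\col(x_v,x_{\Nc_v})$. These matrices have trace at most one, and neighbors have equal blocks on their common edge. Pass to a limit of $\lambda$ and the $\Gamma_i$. Factor $\Gamma_i=Z_iZ_i^*$, where $Z_i=\col(Z_{ii},(Z_{ij})_{j\in\Nc_i})$ has $n$ columns. Then $\sum_i\tr Z_{ii}Z_{ii}^*=1$, and the vanishing residual gives
\[
Z_{ii}=\lambda\Big(A_{ii}Z_{ii}+\sum_{j\in\Nc_i}A_{ij}Z_{ij}\Big).
\]
The matrices $\col(Z_{ii},Z_{ij})$ and $\col(Z_{ji},Z_{jj})$ have the same row Gram matrix. So there are unitaries $W_{ij}=W_{ji}^{-1}$ with $Z_{ij}=Z_{jj}W_{ij}$. Hence $\lambda\ne0$, and the twist by $U_{ij}=W_{ij}^\trans$ has eigenvalue $1/\lambda$. So does the twist by the real $2n\times2n$ forms of these matrices, which are simultaneously similar to $U_{ij}\oplus\bar U_{ij}$. Theorem~\ref{thm:twist} gives $\rloc\ge1$, so (i) fails.

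The formula for $\rloc$ follows by applying the equivalence to $A/r$.
\end{proof}

\begin{remark}\longthmtitle{Bare Stability and Trees}
{\rm If $\Sigma$ passes a test that is sound merely for stability, then $\rloc\le1$. So $\theta A$ has a dissipativity certificate for every $\theta\in(0,1)$. On a tree, every cover is a union of copies. There $\gloc=\gamma(A)$, and every stable network has a certificate.}
\end{remark}

\section{Size of the Certificates}

By~\eqref{eq:gain}, a depth proportional to $\gloc$ suffices. We now count bits.

\begin{theorem}\longthmtitle{Label Size is Nearly Linear in the Gain}\label{thm:size}
Let $\gamma$ be sufficiently large.
\begin{enumerate}
\item Fix bounds on the degrees, the $n_i$ and $\norm A$. There is a local test with labels of $O(\gamma\log^3\gamma)$ bits that is sound for $\gamma(A)\le2\gamma$ and is passed by every such network with $\gloc\le\gamma$.
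\item Suppose a test is sound for stability and is passed by every path network with $n_i\le2$, entries in $[-1,1]$ and $\gloc\le\gamma$. Then it needs labels of $\Omega(\gamma/\log\gamma)$ bits, even if agents know $N$ and their positions.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Solve~\eqref{eq:diss} with $\tau=\lceil8\gamma\rceil$. Its left sides are nonnegative and sum to a form of norm $O(\gamma^2)$. So each of them, and hence each $\sum_js_{ij}$, has norm $O(\gamma^2)$. The $(x_j,x_j)$ and $(x_i,x_j)$ blocks of this sum come from $s_{ij}$ alone. The remaining block of $s_{ij}$ is bounded by neutrality. Thus the coefficients in~\eqref{eq:Pi} are $\gamma^{O(1)}$.

Each entry of $\Pi_{ij}^\lambda$ is a sum of at most $2\tau+1$ terms $\lambda^kf(|\lambda|^2)$ or $\bar\lambda^kf(|\lambda|^2)$. Each $f$ is a polynomial with $|f|,|f'|\le\gamma^{O(1)}$ on the complex unit disc. On $[1-2^{-l},1-2^{-l-1}]$, Cauchy's estimate bounds the $h$th term of its Taylor series at the left endpoint by $\gamma^{O(1)}2^{-h}$. For any fixed inverse polynomial accuracy, it suffices to store $O(\log\gamma)$ rescaled coefficients of $O(\log\gamma)$ bits. After $O(\log\gamma)$ intervals, $f$ is constant to that accuracy on the rest of $[0,1]$.

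Let $\Delta$ bound the degrees. We obtain neutral forms $\hat\Pi_{ij}^\lambda$, described by $O(\gamma\log^3\gamma)$ bits, within $1/(8\Delta)$ of $\Pi_{ij}^\lambda$ on the disc. Use them as labels. Each agent checks its degree, neutrality, and~\eqref{eq:iqc} with $\epsilon=1/4$ and with
\[
\hat\Pi_{ij}^\lambda+(\norm{\xi_i}^2+\norm{\xi_j}^2)/(8\Delta)
\]
in place of $\Pi_{ij}^\lambda$. The given network passes. In any network that passes, summation yields $\frac12\norm\xi^2\le\frac54\gamma^2\norm r^2$, so the gain is below $2\gamma$.

(ii) Take the path $[-3\nu,3\nu]$ with $\nu\ge9$. Let $f,g$ be sequences equal to $\pm3/\sqrt\nu$ on $[2\nu,3\nu-1]$ and zero elsewhere. Define $\Sigma(f,g)$ by $a_0^+=b_1-b_{-1}$ and, for $k\in[1,3\nu]$,
\begin{gather*}
a_{\pm k}^+=a_{\pm(k-1)},\\
b_k^+=b_{k+1}+f_ka_k,\qquad b_{-k}^+=b_{-k-1}+g_ka_{-k},
\end{gather*}
where $b_{\pm(3\nu+1)}=0$. Substitution shows that $I-\lambda A$ is singular exactly when $h(\lambda):=\sum_k(f_k-g_k)\lambda^{2k+1}=1$. In particular, $\Sigma(f,f)$ is stable.

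To bound its gain, let $\Phi\ge1$ bound $|\sum_{k\ge l}f_k\lambda^k|$ for all $l$ and $|\lambda|=1$. Solve $(I-\lambda A)x=w$ along the two arms. In each $b_{\pm k}$, the coefficients of $a_0$ and of the entries of $w$ have modulus at most $\Phi$. The $a_0$ terms cancel in $b_1-b_{-1}$, so $|a_0|\le\Phi\norm w_1$. Hence $\norm x_\infty\le2\Phi^2\norm w_1$ and
\[
\gloc=\gamma(A)\le2\Phi^2(12\nu+1).
\]
Hoeffding's inequality on a grid of $\nu^2$ points of the circle shows that at least half of all $f$ admit $\Phi=O(\sqrt{\log\nu})$. Among these, greedily select $2^{\Omega(\nu)}$ sequences at pairwise Hamming distance at least $\nu/4$. Distinct selected sequences satisfy $\norm{f-g}^2\ge9$.

Suppose $\Sigma(f,g)$ is stable. Then $p=1-h$ is a product of fewer than $6\nu$ factors $1-z\lambda$ with $|z|<1$. So $\operatorname{Re}(\lambda p'/p)\le3\nu$ on the circle. Also $\lambda p'/p=-\lambda h'+O(\lambda^{8\nu})$. Convolution with the Fej\'er kernel gives
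\[
-\operatorname{Re}\sum_e\Big(1-\frac e{8\nu}\Big)e\,h_e\lambda^e\le3\nu,\qquad|\lambda|=1,
\]
where $h_e$ are the coefficients of $h$. As $h$ is odd, the same bound holds in modulus. The weights are at least $3\nu/2$ on the support of $h$, so Parseval's identity gives $\norm{f-g}^2\le8$. Thus $\Sigma(f,g)$ is not stable for distinct selected $f,g$.

Choose $\nu$ of order $\gamma/\log\gamma$ so that all selected $\Sigma(f,f)$ pass. If two accepted labelings agreed on the edge $\{0,1\}$, splicing them would make some $\Sigma(f,g)$ with $f\ne g$ pass. So this edge carries $\Omega(\nu)$ bits.
\end{proof}

\section{Certified Data-Based Predictive Control}\label{sec:control}

We now restore the inputs. A \emph{distributed linear controller} gives each agent a finite-dimensional memory, which includes $u_i$. Let $\zeta$ collect all states and memories. A sampling period consists of $p$ rounds $\zeta\mapsto\Psi_r\zeta$, each coupling only neighbors. The last round applies~\eqref{eq:dyn}, and the others leave $x$ unchanged. The \emph{closed-loop network} is the time-invariant network
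\[
\zeta^{r+1}(t+1)=\Psi_r\zeta^r(t),\qquad r\in\mathbb Z_p.
\]
Its spectral radius is $\rho(\Psi_p\cdots\Psi_1)^{1/p}$.

Let $V_T(x)$ be the least value of $\sum_{t=0}^{T-1}(\norm{x(t)}^2+\norm{u(t)}^2)$ from $x(0)=x$, with no terminal constraint. The \emph{predictive controller} clears its memory, takes a fixed number of gradient steps on this cost from $u=0$, and applies the first input. A gradient requires one forward and one adjoint sweep. Both are rounds of the above kind, in which each agent uses only the blocks determined by its own data.

Let $L\ge1$ bound the $\norm{B_i}$ and the row and column sums of $(\norm{A_{ij}})$. Then $\norm{\tilde A},\norm{\tilde B}\le L$ on every cover.

\begin{theorem}\longthmtitle{Predictive Control is Certifiable Whenever Any Distributed Linear Controller Is}\label{thm:control}
The following are equivalent:
\begin{enumerate}
\item some distributed linear controller has a closed-loop network with $\rloc<1$;
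\item for some $\kappa$, the bound $V_\infty(x)\le\kappa\norm x^2$ is locally certifiable;
\item for some $\kappa\ge1$ and $T\ge2\kappa^2+1$, there are neutral supplies such that, for all $i$ and all $y:[0,T]\to\real^n$ with $y(T)=0$,
\begin{multline*}
\kappa\sum_{t=0}^{T-1}\Big(\norm{y_i(t)-(A^\trans y(t+1))_i}^2\\
+\norm{B_i^\trans y_i(t+1)}^2\Big)+\sum_js_{ij}(y_i,y_j)\ge\norm{y_i(0)}^2;
\end{multline*}
\item some predictive controller has a closed-loop network with a dissipativity certificate.
\end{enumerate}
Under (ii), the horizon, the number of gradient steps and the certificate depth can be chosen to depend only on $\kappa$ and $L$.
\end{theorem}
\begin{proof}
Assume (i). By Theorem~\ref{thm:main}, the closed loop has $\gloc<\infty$. On any cover, its response from $\zeta^1(0)=\col(x,0)$, with the other blocks zero, has energy at most $\gloc^2\norm x^2$. This response contains all plant states and inputs, so (ii) follows from Lemma~\ref{lem:lift}.

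Write the constraints defining $V_T(x)$ as $Cz=Jx$, where $z$ lists states and inputs and $J$ inserts the initial condition. The matrix $C$ has full row rank, and $V_T(x)=x^\trans J^\trans(CC^\trans)^{-1}Jx$. So $V_T\le\kappa\norm\cdot^2$ if and only if $JJ^\trans\preceq\kappa CC^\trans$. The latter is the sum over $i$ of the inequalities in (iii). By Proposition~\ref{prop:dual}, those inequalities are feasible exactly when $V_T\le\kappa\norm\cdot^2$ on all covers. Hence (ii) implies (iii), with $T=\lceil2\kappa^2\rceil+1$.

Assume (iii) and work on any cover. We use a standard horizon argument, cf.~\cite{GMTT}. The optimal trajectory from $x$ has $\norm{x(t)}^2\le\kappa\norm x^2/(T-1)$ for some $t\in[1,T-1]$. Following it from $x(1)$ to $x(t)$ and then reoptimizing gives
\[
V_T(x(1))\le V_T(x)-\norm x^2+\frac{\kappa^2\norm x^2}{T-1}\le\Big(1-\frac1{2\kappa}\Big)V_T(x).
\]
The Hessian of the cost in $u$ lies between $2I$ and $2\beta I$, where $\beta=1+T^2L^{2T}$, and the minimizer has norm at most $\sqrt\kappa\norm x$. After $\lceil\beta\ln(8\kappa^2L)\rceil$ steps of size $1/(2\beta)$, the input error is at most $\norm x/(8\kappa^{3/2}L)$. Since $\norm x\le\sqrt{V_T(x)}\le\sqrt\kappa\norm x$, the norm $\sqrt{V_T}$ contracts in each period by the factor $1-1/(8\kappa)$.

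The controller on a cover is the lift of the controller on $\Gc$. Its rounds have bounded number and norm, and its memory is cleared each period. So all lifts of the closed-loop network have gain bounded in terms of $\kappa,L,T$. Theorem~\ref{thm:main} gives (iv), with any depth exceeding four times this bound. It also shows that (iv) implies (i).
\end{proof}

\begin{remark}\longthmtitle{A Valid Local Stopping Constant}
{\rm The stopping rule of~\cite{AC} needs a constant $c$ with $\norm u\le c\norm{\mathsf My}$ for every primal-dual vector $y$ with input part $u$. Once neighbors exchange their blocks of $\mathsf M$, the difference of the squares is a sum of local quadratic forms. By the argument of Lemma~\ref{lem:lift} and by Proposition~\ref{prop:dual}, the least locally certifiable $c^2$ is the value, possibly infinite, of a semidefinite program.}
\end{remark}

\section{Tests with More Information}\label{sec:more}

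Unique identifiers can defeat Lemma~\ref{lem:lift}, since the labels can then carry a map of the whole network. On graphs without short cycles, they help only if the labels can grow with them. The proof is a Ramsey argument in the style of~\cite{NS}.

\begin{proposition}\longthmtitle{Identifiers and Larger Neighborhoods}\label{prop:id}
Let $\Gc$ have girth greater than $2r+1$. Let agents carry distinct positive integer identifiers and inspect the subgraph, models, labels and identifiers within $r$ hops. Suppose $\Sigma$ passes for every choice of identifiers, with labels from one finite set. Then every lift passes for some choice of identifiers.
\end{proposition}
\begin{proof}
Take disjoint infinite sets $I_1,\dots,I_N$ of identifiers. Color each element of $\prod_iI_i$ by an accepted labeling. By the product Ramsey theorem, for every $K$ there are $K$-element subsets $I_i'\subset I_i$ whose product has one color. Lift that labeling to a given $K$-cover, and name the fiber of $i$ by $I_i'$. Each $r$-hop view projects isomorphically to $\Gc$. It is therefore a view in $\Sigma$ for some element of $\prod_iI_i'$, and is accepted.
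\end{proof}

For example, take bipartite $3$-regular graphs of girth $\Omega(\log N)$. Each has a signed adjacency matrix $S$ with $\norm S\le2\sqrt2$~\cite{MSS}, so $A=S/3$ has gain below $18$. On the cover joining $(i,\sigma)$ to $(j,S_{ij}\sigma)$, $\sigma=\pm1$, the vector $x_{(i,\sigma)}=\sigma$ is fixed. These uniformly stable networks therefore cannot be certified by such tests up to a radius of order $\log N$.

Short cycles change the problem entirely. In a \emph{triangle test}, an agent sees what it sees in a local test, and also which pairs of its neighbors are adjacent.

\begin{theorem}\longthmtitle{Boundary of Decidability}
Given a network with rational entries, it is decidable whether a local test certifies some decay rate below one. The same question for triangle tests is undecidable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:twist} and the proof of Theorem~\ref{thm:main}, $\rloc\ge1$ if and only if some orthogonal twist of dimension $2n$ has spectral radius at least one. Real quantifier elimination decides this.

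For triangle tests, the proof of Lemma~\ref{lem:lift} applies with the covers in which triangles lift to triangles. We reduce from deciding whether a finitely presented group $H$ has a nontrivial finite quotient, which is undecidable~\cite{BW}. Construct a finite connected simplicial $2$-complex $X$ with fundamental group $H*H$. After barycentric subdivision, every triangle of its graph is a face. The relevant covers are then the finite topological covers of $X$.

Give node $i$ the state $(x_{ij})_{j\in\Nc_i}$. Put $\varphi_{ij}=(x_{ij}-x_{ji})/2$, let $\Delta$ be the maximum degree, and define
\[
x_{ij}^+=\varphi_{ij}-\frac1{5\Delta}\Big(2\sum_{k\in\Nc_i}\varphi_{ik}+\!\!\sum_{k\in\Nc_i\cap\Nc_j}\!\!(\varphi_{ij}+\varphi_{jk}+\varphi_{ki})\Big).
\]
This couples only neighbors, and $x^+$ depends only on $\varphi$. Moreover, $\varphi^+=(I-\mathcal L/(5\Delta))\varphi$, where $\mathcal L$ is the Hodge Laplacian on edges and $0\preceq\mathcal L\preceq5\Delta I$. The same holds on each cover $\tilde X$. So the lift is stable exactly when $H_1(\tilde X;\real)=0$.

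If $H$ has no nontrivial finite quotient, neither has $H*H$. Then $H_1(X;\real)=0$ and all finite covers are unions of copies of $X$. The rate $\rho(A)<1$ is certifiable. If $H$ maps onto a finite group $Q\ne1$, then $H*H$ maps onto $Q*Q$. The kernel of $Q*Q\to Q\times Q$ is a nontrivial free group. Hence a finite-index subgroup of $H*H$ maps onto $\mathbb Z$, and the corresponding lift is not stable.
\end{proof}

\section{Conclusions and Future Work}

For agents that know their local dynamics and talk to their neighbors, dissipativity with dynamic quadratic supplies is complete among local tests. Up to an arbitrarily small margin, what it cannot certify fails on a network that the agents cannot distinguish from their own. A less conservative method has to use something further, such as identifiers, short cycles or randomness.

Our results assume exact data and full local state measurements. The bounds of Theorem~\ref{thm:size} differ by a factor $\log^4\gamma$, and the iteration count in Theorem~\ref{thm:control} is not optimized. Noisy data, hidden states, and a nonlinear counterpart of Theorem~\ref{thm:twist} are left open.

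\begin{thebibliography}{99}\footnotesize
\bibitem{AC} A. Allibhoy and J. Cort\'es, ``Data-based receding horizon control of linear network systems,'' arXiv:2003.09813, 2020.
\bibitem{W72} J. C. Willems, ``Dissipative dynamical systems, part I,'' \emph{Arch. Ration. Mech. Anal.}, 1972.
\bibitem{MH} P. Moylan and D. Hill, ``Stability criteria for large-scale systems,'' \emph{IEEE Trans. Autom. Control}, 1978.
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, 1997.
\bibitem{RBKA} A. Romer, J. Berberich, J. K\"ohler, and F. Allg\"ower, ``One-shot verification of dissipativity properties from input-output data,'' \emph{IEEE Control Syst. Lett.}, 2019.
\bibitem{ZMNL} M. Zaker, A. Mironchenko, A. Nejati, and A. Lavaei, ``Data-driven global stabilization of unknown infinite networks,'' arXiv:2604.11024, 2026.
\bibitem{MM} S. Malladi and N. Monshizadeh, ``Distributed stability certification and control from local data,'' arXiv:2603.10812, 2026.
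\bibitem{JN} A. Joki\'c and I. Naki\'c, ``On structured Lyapunov functions and dissipativity in interconnected LTI systems,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{PT} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control}, 1995.
\bibitem{LCD} C. Langbort, R. S. Chandra, and R. D'Andrea, ``Distributed control design for systems interconnected over an arbitrary graph,'' \emph{IEEE Trans. Autom. Control}, 2004.
\bibitem{KKP} A. Korman, S. Kutten, and D. Peleg, ``Proof labeling schemes,'' \emph{Distrib. Comput.}, 2010.
\bibitem{An} D. Angluin, ``Local and global properties in networks of processors,'' \emph{Proc. STOC}, 1980.
\bibitem{BDFO} A. Balliu, G. D'Angelo, P. Fraigniaud, and D. Olivetti, ``Local distributed verification,'' arXiv:1605.03892, 2016.
\bibitem{RT} N. Ruozzi and S. Tatikonda, ``Message-passing algorithms for quadratic minimization,'' \emph{J. Mach. Learn. Res.}, 2013.
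\bibitem{Vo} P. O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{LS} A. Lubotzky and Y. Shalom, ``Finite representations in the unitary dual and Ramanujan groups,'' \emph{Contemp. Math.}, vol. 347, 2004.
\bibitem{CGTH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026, 2024.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Wi} D. R. Wilhelmsen, ``A Markov inequality in several dimensions,'' \emph{J. Approx. Theory}, 1974.
\bibitem{WRMM} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, 2005.
\bibitem{Ni} A. Nica, ``On the number of cycles of given length of a free word in several random permutations,'' \emph{Random Struct. Algorithms}, 1994.
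\bibitem{GMTT} G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, 2005.
\bibitem{NS} M. Naor and L. Stockmeyer, ``What can be computed locally?'' \emph{SIAM J. Comput.}, 1995.
\bibitem{MSS} A. Marcus, D. Spielman, and N. Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, 2015.
\bibitem{BW} M. R. Bridson and H. Wilton, ``The triviality problem for profinite completions,'' \emph{Invent. Math.}, 2015.
\end{thebibliography}

\end{document}
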